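# On the sample complexity of identifying interactions in random NK fitness functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Brookes, Aghazadeh and Listgarten computed the Fourier sparsity $S$ of Generalized NK fitness functions and proposed a budget of order $S\log q^L$ random measurements for recovering them. We determine how few measurements can reveal the interactions in such a function. We consider Random neighborhoods of size $2\le K\le L^{o(1)}$, a fixed alphabet size $q$, sequence length $L\to\infty$, and noiseless measurements of uniformly sampled sequences. There is an explicit threshold $N^*$. Below it no estimator finds a positive fraction of the neighborhoods, and above it almost all can be found. If $H$ is the entropy of the neighborhoods, then $N^*=S$ when $H\ge S/2$, while $N^*\sim2\sqrt{SH}$ when $H=o(S)$. When $H/S$ has a finite limit, we also obtain the optimal learning curve: the best $R^2$ from $N$ measurements tends to zero below $N^*$ and is asymptotic to $\min(N/S,1)$ above it. The threshold extends to Gaussian measurement noise when $H=O(S)$. No limit is placed on computation.

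## Introduction

A fitness experiment can serve to predict the fitness of untested sequences, or to discover which positions interact. Brookes, Aghazadeh and Listgarten [1] studied the first goal in the Generalized NK (GNK) model [2]. They calculated the number $S$ of nonzero Fourier coefficients and used Compressed Sensing to propose $C\,S\log q^L$ random measurements for exact recovery. For amino acid alphabets, $S$ alone can exceed the capacity of any experiment. It therefore matters whether anything can be learned from fewer than $S$ measurements when the interactions are unknown.

Two lines of work come closest to this question. Beretta, Harms and Koch [3] showed that selecting the $K$ relevant variables of a single Boolean function of $L$ bits, to constant accuracy, takes
$$\Theta\Big(\sqrt{2^K\log\tbinom LK}+\log\tbinom LK\Big)$$
random examples. The square-root scaling for one interaction is thus theirs. Their algorithm rejects a set of variables when two examples agree on it but have different labels. This test is unavailable for a GNK function, where each neighborhood supplies only $1/L$ of the variance.

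Reeves and Gastpar [4] proved log-determinant lower bounds for support recovery from matrices with independent entries. The left side of Eq. 3 below arises in the low-density limit of their necessary condition (their Corollary 4). Reeves, Xu and Zadik [5] proved an "all-or-nothing" transition for binary signals and Gaussian matrices. These results do not cover the GNK model, whose groups of coefficients overlap and whose measurement rows are each determined by only $L$ letters. Sparse $q$-ary Fourier algorithms [6, 7] address a different setting, in which the sequences are chosen by the learner.

Here we find the threshold for the GNK model with Random neighborhoods, including its leading constant. To our knowledge, even its order of magnitude was not known. The next two sections define the problem.

### The GNK model with unknown neighborhoods

In the Random scheme, the neighborhoods $\mathcal V=(V_1,\dots,V_L)$ are independent, and $V_j$ consists of $j$ and $K-1$ uniformly chosen other positions. The fitness of $x\in[q]^L$ is
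$$f(x)=\frac1{\sqrt L}\sum_{j=1}^L w_j(x_{V_j}),\tag{1}$$
where all table entries $w_j(c)$ are independent standard normal variables. Two numbers govern our results:
$$S=1+L\big(q^K-1-(K-1)(q-1)\big),\qquad H=L\log\binom{L-1}{K-1}.\tag{2}$$
The first is the sparsity bound in Eq. 11 of ref. 1, which Random neighborhoods attain asymptotically. The second is the entropy of $\mathcal V$. Logarithms are natural. **Throughout, $q\ge2$ is fixed, $L\to\infty$, and $2\le K\le L^{o(1)}$.**

### Identification and prediction

We observe $N$ independent uniform sequences $x_a$ and the values $y_a=f(x_a)+\sigma z_a$, where the $z_a$ are independent standard normal variables. The constant $\sigma\ge0$ and the parameters $L,q,K$ are known.

For identification, an estimator outputs at most $L$ sets of $K$ positions. Its *score* is the expected fraction of indices $j$ for which $V_j$ is in the output.

For prediction, let $\|g\|^2$ be the average of $g^2$ over all sequences, so that $\mathbb E\|f\|^2=1$. The optimal accuracy is
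$$R^2=1-\inf_{\hat f}\mathbb E\|f-\hat f\|^2,$$
where the infimum runs over all estimators. Formal statements and proofs are in Section S1.

## Results

### The threshold for identifying neighborhoods

For noiseless measurements, let $N^*=\alpha^*S$, where $\alpha^*\in(0,1]$ solves
$$\alpha^*+(1-\alpha^*)\log(1-\alpha^*)=\min\{1,\,2H/S\}.\tag{3}$$
For every fixed $\varepsilon>0$, the best score tends to 0 if $N\le(1-\varepsilon)N^*$ and to 1 if $N\ge(1+\varepsilon)N^*$ (Theorem 1).

When $H\ge S/2$, Eq. 3 gives $N^*=S$. Finding even one percent of the neighborhoods then takes asymptotically as many measurements as there are nonzero coefficients. When $H=o(S)$, it gives
$$N^*\sim2\sqrt{SH}\sim2L\,q^{K/2}\sqrt{K\log L}.\tag{4}$$
In this regime a sample of size $(1+\varepsilon)N^*=o(S)$ identifies every neighborhood with high probability, and hence the exact Fourier support.

The table evaluates these formulas at $L=100$ and $K=5$. It illustrates scale and is not a finite-length guarantee.

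| $q$ | $S$ | $H/S$ | $N^*$ |
|---|---|---|---|
| 2 | $2.7\times10^3$ | $0.56$ | $2.7\times10^3$ |
| 4 | $1.0\times10^5$ | $0.015$ | $2.4\times10^4$ |
| 20 | $3.2\times10^8$ | $4.7\times10^{-6}$ | $1.4\times10^6$ |

If $H=O(S)$, the same transition occurs with noise, at the threshold defined in Materials and Methods. In the regime of Eq. 4, noise multiplies the threshold by $1+\sigma^2$.

### The optimal learning curve

Suppose that $\sigma=0$, $H/S\to\rho<\infty$ and $N/S\to\alpha\in(0,\infty)$. Write $\alpha_0(\rho)$ for the limit of $\alpha^*$. Theorem 2 states that
$$R^2\longrightarrow\begin{cases}0,&\alpha<\alpha_0(\rho),\\ \min(\alpha,1),&\alpha>\alpha_0(\rho).\end{cases}\tag{5}$$
If the neighborhoods are supplied to the estimator, the limit is $\min(\alpha,1)$ for every $\alpha$.

For example, take $1/2\le\rho<\infty$. In the limit, $0.99S$ measurements explain 99% of the variance when the neighborhoods are known, and none of it when they are unknown. With $1.01S$ measurements, all of the variance can be explained in either case.

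### Application to contact graphs

A Structural neighborhood [1] consists of a position and its contacts. Suppose the contact graph is uniform among $(K-1)$-regular graphs with no cycles of length three or four. Its entropy $H$ is asymptotically half that of the Random scheme. If $H/S\to\rho\in(0,\infty)$, then Eqs. 3 and 5 hold with this entropy (Theorem 3).

## Discussion

For noiseless Random neighborhoods with $H=O(S)$, these results show how far the budget of ref. 1 can be reduced. Vanishing prediction error needs $(1+o(1))S$ measurements, with no factor of $\log q^L$. Identification needs $(1+o(1))N^*$. Below $N^*$, no choice of basis, regularizer or algorithm gives either identification or prediction. Prior knowledge of the neighborhoods improves the limiting $R^2$ below $N^*$, and does not improve it above.

The results have several limits. Our estimators use exhaustive search, and we do not know whether the threshold can be reached efficiently. The lower bounds concern uniformly sampled sequences, not designed libraries. Finally, protein contact graphs contain many short cycles, so Theorem 3 does not apply to them directly.

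## Materials and Methods

### The threshold with noise

Put $s=1+\sigma^2$ and
$$\Gamma_\sigma(\alpha)=\sup_{v>0}\frac12\Big[\alpha-\alpha\log\frac vs-\frac{\alpha\sigma^2}v-\log\Big(1+\frac\alpha v\Big)\Big].\tag{6}$$
Define
$$\alpha_\sigma(\rho)=\inf\{\alpha>0:\Gamma_\sigma(\alpha)>\rho\},\qquad N^*=S\,\alpha_\sigma(H/S).\tag{7}$$

If $\sigma>0$ or $\alpha<1$, the maximizer in Eq. 6 is the positive root of $\sigma^2/v+1/(v+\alpha)=1$, and $\Gamma_\sigma'(\alpha)=\frac12\log(s/v)>0$. Three consequences will be used.

- $\Gamma_0(\alpha)=\frac12[\alpha+(1-\alpha)\log(1-\alpha)]$ for $\alpha\le1$, and $\Gamma_0(\alpha)=\infty$ for $\alpha>1$. Thus Eq. 7 agrees with Eq. 3.
- The function $\alpha_\sigma$ is continuous, and $\Gamma_\sigma(\alpha)\to\Gamma_0(\alpha)$ as $\sigma\to0$ for $\alpha<1$.
- As $\alpha\to0$, we have $v=s-\alpha/s+O(\alpha^2)$, so $\Gamma_\sigma(\alpha)\sim\alpha^2/(4s^2)$. Hence $N^*\sim2s\sqrt{SH}$ when $H=o(S)$.

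### An estimator for large neighborhoods

Suppose that $H=o(S)$ and $N\ge(1+\varepsilon)N^*$. Set
$$Q=q^K,\quad h=H/L,\quad\kappa=1+\varepsilon/3,\quad\nu=2\kappa sL\sqrt{h/Q},\quad\mu=Q\nu^2/L.$$
Fix $\eta\in(0,1/8)$ with $(1-2\eta)^2\kappa^2>1+\eta$.

1. Use $\lfloor\varepsilon N^*/3\rfloor$ measurements to estimate each Fourier coefficient of order at most one, by a median of $\lceil16\log L\rceil$ sample means. Call the resulting additive function $g$.
2. Take a Poisson$(\nu Q)$ number of fresh measurements, which are available with probability tending to one. Form the residuals $r_a=y_a-g(x_a)$.
3. For each $K$-set $W$ and each $c\in[q]^W$, let $Y_{W,c}=\sum r_ar_b$. The sum is over ordered pairs $a\ne b$ whose sequences both equal $c$ on $W$.
4. Clip each $Y_{W,c}$ to $[-\eta L,\eta L]$ and sum over $c$ to obtain $Y_W$. Output the sets with $Y_W\ge(1-\eta)\mu$, keeping at most $L$.

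## S1 Proofs

### S1.1 Preliminaries

Write $Q=q^K$, $n=LQ$ and $h=\log\binom{L-1}{K-1}\sim(K-1)\log L$. Then $n/2\le S\le n$, and $S\sim n$ if $K\to\infty$. The condition $H=O(S)$ forces $K\to\infty$. We write "w.h.p." for "with probability tending to one", and use $o_P$ and $O_P$ for orders in probability.

Normalize the Fourier basis of ref. 1 so that $\|\phi_k\|=1$. Each index $k$ belongs to an interaction $U(k)\subseteq[L]$, and $\sum_{k:U(k)=U}\phi_k(x)^2=(q-1)^{|U|}$ for every $x$.

For a list $\mathcal W$ of $K$-sets, let $d_k$ count its members containing $U(k)$, and put $T(\mathcal W)=\{k:d_k\ge1\}$. By Theorem 1 of ref. 1, the coefficients of $f$ given $\mathcal V$ are independent, with
$$\beta_k\sim\mathcal N(0,d_k/n),\qquad\sum_kd_k=n,\qquad|T(\mathcal V)|\le S.$$

Define the feature vector
$$F(x)=L^{-1/2}\big(\mathbf 1[x_W=c]\big)_{W\in\mathcal W,\ c\in[q]^W}.$$
The variance formula is additive over tables, so it applies to any list. The nonzero eigenvalues of $C=\mathbb E\,F(x)F(x)^T$ are therefore $d_k/n$ for $k\in T(\mathcal W)$.

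Besides standard concentration inequalities, we use three published results.

**Convex distance inequality [8].** Let $Z$ be a function of independent coordinates. Suppose each $x$ has weights $a_i(x)\ge0$, with $\sum_ia_i(x)^2\le b^2$, such that $Z(x)-Z(x')\le\sum_ia_i(x)\mathbf 1[x_i\ne x_i']$ for all $x'$. Then
$$\Pr(|Z-\operatorname{med}Z|\ge t)\le4e^{-t^2/(4b^2)}.$$

**Cumulant bound [9].** Suppose $m$ variables bounded by $B$ have a dependency graph of maximum degree $d$. The $r$th cumulant of their sum has absolute value at most $C_r\,m(d+1)^{r-1}B^r$.

**Marchenko–Pastur law [10].** Let $\Xi$ be an $N\times m$ standard Gaussian matrix, with $N/n\to\alpha>0$ and $m/n\to\delta\ge0$. For $\tau>0$, we have $N^{-1}\mathbb E\operatorname{tr}(\tau I+\Xi\Xi^T/n)^{-1}\to1/v$, where $v>0$ solves $\tau/v+\delta/(v+\alpha)=1$. Consequently,
$$\frac1n\mathbb E\log\det\Big(\tau I+\frac{\Xi\Xi^T}n\Big)\to\min_{v>0}\Big[\alpha\log v+\frac{\alpha\tau}v-\alpha+\delta\log\Big(1+\frac\alpha v\Big)\Big].\tag{S1}$$
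Indeed, both sides have limiting $\tau$-derivative $\alpha/v$, and both equal $\alpha\log\tau+O(1/\tau)$ for large $\tau$.

### S1.2 The identification threshold

**Theorem 1.** *Consider Random neighborhoods with $q$ fixed and $2\le K\le L^{o(1)}$. Assume either that $\sigma=0$, or that $\sigma>0$ is fixed and $H=O(S)$. Define $N^*$ by Eq. 7 and fix $\varepsilon\in(0,1)$.*

*(a) If $N\le(1-\varepsilon)N^*$, every estimator has score $o(1)$.*

*(b) If $N\ge(1+\varepsilon)N^*$, some estimator has score $1-o(1)$. If also $H=o(S)$, some estimator outputs exactly $\{V_1,\dots,V_L\}$ w.h.p.*

We state six lemmas, deduce the theorem, and then prove the lemmas.

Put $D=K\log L$. Call a scheme $\mathcal V$ *regular* if:

- every position lies in at most $D$ neighborhoods;
- every pair of positions lies in at most two, and every triple in at most one;
- $|T(\mathcal V)|\ge(1-\eta_L)S$, for a fixed sequence $\eta_L$ tending to zero sufficiently slowly.

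A $K$-set $W$ is *near* $\mathcal V$ if $|W\cap V_j|>K-\sqrt K$ for some $j$. Let $t(W)$ count the $k\in T(\mathcal V)$ with $U(k)\subseteq W$. For two schemes, put $J=T(\mathcal V)\cap T(\mathcal V')$ and $\omega=|J|/n$.

**Lemma 1.** *A Random scheme is regular w.h.p. For regular $\mathcal V,\mathcal V'$, the following hold uniformly.*

*(a) If at least $\delta L$ of the $V_j$ are absent from $\mathcal V'$, then $|T(\mathcal V)\setminus T(\mathcal V')|\ge c\delta n$, where $c=c(q)>0$.*

*Suppose also that $K\to\infty$.*

*(b) If $W$ is not in $\mathcal V$, then $t(W)\le Q/q+o(Q)$. If $W$ is not near $\mathcal V$, then $t(W)=o(Q)$. There are $e^{o(h)}$ near sets.*

*(c) If the schemes share $\delta L$ neighborhoods, then $\omega\ge\delta-o(1)$.*

*(d) For fixed $\mathcal V$, the set $J$ takes $e^{o(n)}$ values. For $\delta\in[0,1]$, the regular $\mathcal V'$ with $\omega\ge\delta$ have prior probability at most $e^{-\delta H+o(H)}$.*

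The next lemma shows that a new sequence is far from any given subspace of deficient dimension.

**Lemma 2.** *Let $\mathcal W$ be a list of at most $2L$ sets of size $K$, with every position in at most $2D$ of them. For large $L$ and every subspace $E$ of dimension at most $m$,*
$$\Pr\Big(\operatorname{dist}(F(x),E)^2<\frac{|T(\mathcal W)|-m}n-L^{-1/5}\Big)\le e^{-\sqrt L}.$$

Write $\theta=(\mathcal V,w)$, and let $\pi$ be its prior. Let $\Theta$ be the set of parameters with
$$\mathcal V\text{ regular},\qquad\max|w_j(c)|\le2\sqrt{\log n},\qquad\|f_\theta\|^2\le2,\qquad|\mathbb E_xf_\theta(x)|\le Q^{-1/4}.$$
For a standard Gaussian vector $\xi$ indexed by the Fourier basis, define $f_\theta(\xi)=\sum_k\beta_k(\theta)\xi_k$.

**Lemma 3.** *Let $K\to\infty$. Then $\pi(\Theta)\to1$, $\|f\|^2\to1$ in probability, and $\sup_\Theta\mathbb E_xf_\theta(x)^4=O(1)$. For fixed $r$ and bounded continuous $\psi$,*
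$$\mathbb E\,\psi\big(f_{\theta_1}(x),\dots,f_{\theta_r}(x)\big)-\mathbb E\,\psi\big(f_{\theta_1}(\xi),\dots,f_{\theta_r}(\xi)\big)\to0$$
*uniformly over $\theta_1,\dots,\theta_r\in\Theta$.*

In particular, $y^Ty/N\to s$ in probability when $K,N\to\infty$.

All densities below are conditional on the sampled sequences. Let $p_0$ be the $\mathcal N(0,sI)$ density. For $\sigma>0$ and a set $A$ of parameters, define
$$Z(A)=\int_A\frac{p(y\mid\theta')}{p_0(y)}\,\pi(d\theta').$$

**Lemma 4.** *Let $\sigma>0$, $H/S\to\rho\in(0,\infty)$ and $N/n\to\alpha\in(0,\infty)$. For fixed $0\le\delta_1\le\delta_2\le1$,*
$$\log Z(\theta'\in\Theta:\delta_1\le\omega\le\delta_2)\le n\max_{\delta\in[\delta_1,\delta_2]}\delta\,(\Gamma_\sigma(\alpha)-\rho)+o_P(n),\tag{S2}$$
$$\log Z(\theta'\in\Theta:\mathcal V'=\mathcal V)\ge n\,(\Gamma_\sigma(\alpha)-\rho)-o_P(n).\tag{S3}$$

Errors of size $o(n)$ are too large when $H=o(S)$. That regime is covered by the last two lemmas.

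**Lemma 5.** *If $H=o(S)$ and $N=\lfloor(1-\varepsilon)N^*\rfloor$, every estimator has score $o(1)$.*

**Lemma 6.** *If $H=o(S)$ and $N\ge(1+\varepsilon)N^*$, the estimator in Materials and Methods outputs $\{V_1,\dots,V_L\}$ w.h.p.*

**Proof of Theorem 1.** By passing to subsequences, assume that $H/S\to\rho\in[0,\infty]$. Measurements can be discarded, so we may take $N=(1\mp\varepsilon)N^*$, rounded. Lemmas 5 and 6 settle $\rho=0$. Four cases remain.

*Case 1: $\sigma>0$ and $0<\rho<\infty$.* Here $N/n\to\alpha=(1\mp\varepsilon)\alpha_\sigma(\rho)$. Draw $\theta'$ from the posterior. Its marginal law is $\pi$, so it lies in $\Theta$ w.h.p. The posterior mass of $A$ is $Z(A)/Z$, where $Z$ is the integral over all parameters. Since $Z$ is the likelihood ratio of the data against $p_0$, we have $\Pr(Z\le t)\le t$.

If $\Gamma_\sigma(\alpha)>\rho$, Eqs. S2 and S3 give $\omega\to1$ in probability. By Lemma 1(a), the estimator $\mathcal V'$ has score $1-o(1)$.

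If $\Gamma_\sigma(\alpha)<\rho$, Eq. S2 gives $\omega\to0$ in probability. Let $\pi_W$ be the posterior probability that $W$ is a neighborhood. Then $\mathbb E\sum_W\pi_W^2$ is the expected number of sets shared by $\mathcal V$ and $\mathcal V'$, which is $o(L)$ by Lemma 1(c). By Cauchy–Schwarz, the expected number of neighborhoods in any output is at most
$$\Big(L\,\mathbb E\sum_W\pi_W^2\Big)^{1/2}=o(L).$$
The $V_j$ are distinct w.h.p., so the score is $o(1)$.

*Case 2: part (b) for $\sigma=0$ and $\rho>0$.* If $\rho<1/2$, choose $\alpha'<1$ strictly between $\alpha_0(\rho)$ and $(1+\varepsilon)\alpha_0(\rho)$. Then $\Gamma_{\sigma'}(\alpha')>\rho$ for small $\sigma'>0$. Add noise of this size and apply Case 1.

If $\rho\ge1/2$, then $N\ge(1+\varepsilon/2)S$ for large $L$. Let $E(\mathcal V')\subseteq\mathbb R^N$ be the span of the vectors $(\phi_k(x_a))_a$ with $k\in T(\mathcal V')$. Output any regular $\mathcal V'$ with $y\in E(\mathcal V')$. One exists whenever $\mathcal V$ is regular.

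The vector $y$ is a nondegenerate Gaussian on $E(\mathcal V)$, so almost surely the output satisfies $E(\mathcal V)\subseteq E(\mathcal V')$. The feature vectors $F(x_a)$ of the combined list $(\mathcal V,\mathcal V')$ then have rank at most $S$.

Fix $\delta>0$ and regular schemes such that $\mathcal V'$ misses at least $\delta L$ of the $V_j$. By Lemma 1(a), the combined list has at least $S+(c\delta-o(1))n$ indices. By Lemma 2, while the rank is at most $S$, each new sequence fails to increase it with conditional probability at most $e^{-\sqrt L}$. The final rank is therefore at most $S$ with probability at most
$$2^Ne^{-(N-S)\sqrt L}\le e^{-\Omega(L^{3/2})}.$$
A union bound over the $e^H$ choices of $\mathcal V'$ finishes this case, because $H=L^{1+o(1)}$.

*Case 3: part (a) for $\sigma=0$ and $\rho=\infty$.* The covariance $\Sigma_{\mathcal V}$ of $y$ is the Gram matrix of the $F(x_a)$. Its determinant is the product of their successive squared distances from the preceding span. Whenever $N\le(1-\varepsilon)S$, Lemma 2 and $\log N\le L^{o(1)}$ give, w.h.p.,
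$$\det\Sigma_{\mathcal V}\ge\prod_{a=0}^{N-1}\Big(\frac{S-a}n-o(1)\Big)>0.\tag{S4}$$
For a scheme with nonsingular covariance, put $\ell(\mathcal V)=p(y\mid\mathcal V)/p_0(y)$. Then
$$2\log\ell(\mathcal V)=-\log\det\Sigma_{\mathcal V}-y^T\Sigma_{\mathcal V}^{-1}y+y^Ty.\tag{S5}$$
Since $\mathbb E\,y^Ty=N$, we have $\log\ell(\mathcal V)\le O_P(S)=o_P(H)$.

If $y$ were instead drawn from $p_0$, the output would be independent of $\mathcal V$. Given the output, the events that it contains $V_j$ would be independent, with probabilities summing to at most $KLe^{-h}$. At least $\delta L$ would occur with probability at most $(eKe^{-h}/\delta)^{\delta L}=e^{-\delta H+o(H)}$. Changing measure on the event $\ell(\mathcal V)\le e^{\delta H/2}$ shows that the true probability is $o(1)$.

*Case 4: part (a) for $\sigma=0$ and $0<\rho<\infty$.* Now $N/n\to\alpha<1$ and $\Gamma_0(\alpha)<\rho$. The form $y^T\Sigma_{\mathcal V}^{-1}y$ has law $\chi^2_N$. Eqs. S4 and S5 therefore give
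$$\log\ell(\mathcal V)\le-\frac n2\int_0^\alpha\log(1-t)\,dt+o_P(n)=n\Gamma_0(\alpha)+o_P(n).$$

Fix a small $\eta>0$ and choose $\sigma'>0$ with $|\Gamma_{\sigma'}(\alpha)-\Gamma_0(\alpha)|<\eta$. Add independent noise to form $\tilde y=y+\sigma'z$, and let $\tilde Z$ denote the integrals of Lemma 4 for $\tilde y$. By Eq. S3, w.h.p.,
$$\pi(\mathcal V)\,\ell(\mathcal V)\le e^{2\eta n}\,\tilde Z(\text{parameters in }\Theta\text{ with scheme }\mathcal V).\tag{S6}$$

Draw $\mathcal V'$ from the *noiseless* posterior. It has the same joint law with the sequences, $y$ and $\tilde y$ as $\mathcal V$ does. Hence it also satisfies Eq. S6 w.h.p.

When $\Sigma_{\mathcal V}$ is nonsingular, $y$ almost surely avoids the supports of all singular schemes. The posterior is then proportional to $\pi\ell$ on the nonsingular schemes. As in Case 1, its normalizer is at least $e^{-o_P(n)}$. By Eq. S2, the schemes satisfying Eq. S6 and $\omega\ge\delta$ have posterior mass at most
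$$\exp\big(n[2\eta-\delta(\rho-\Gamma_0(\alpha)-\eta)]+o_P(n)\big).$$
For each $\delta>0$, this tends to zero if $\eta$ is small enough. Thus $\omega\to0$ in probability, and we conclude as in Case 1. ∎

**Proof of Lemma 1.** The number of neighborhoods containing a position is one plus a binomial variable of mean $K-1$. It exceeds $D$ with probability $o(1/L)$.

A fixed $r$-set lies in at most $p_r=(r+K)(K/L)^{r-1}$ neighborhoods in expectation. By independence, it lies in $m$ or more with probability at most $p_r^m$. Both $L^3p_3^2$ and $L^2p_2^3$ tend to zero. Also $L^2p_2^2=L^{o(1)}$, so w.h.p. at most $\sqrt L$ pairs are repeated. Then $|T(\mathcal V)|\ge S-q^2\sqrt L$, which proves regularity.

(b) There are $O(K^2)$ indices of order at most two inside $W$. At most $K^3$ neighborhoods meet $W$ in three or more positions. For large $K$, at most one meets it in more than $K-\sqrt K$ positions, since two would share a triple. This exceptional neighborhood contributes at most $Q/q$ to $t(W)$ unless it equals $W$. The others contribute at most $K^3q^{K-\sqrt K}=o(Q)$. The number of near sets is $O(L(KL)^{\sqrt K})=e^{o(h)}$.

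(a) Apply the preceding count to $\mathcal V'$. For $K\ge K_0(q)$, each missing $V_j$ contains at least $Q/3$ indices of order at least three outside $T(\mathcal V')$. These are distinct for different $j$. For $K<K_0$, each missing $V_j$ supplies an index with $U(k)=V_j$, and each such index is counted at most twice.

(c) Each shared neighborhood supplies $Q-O(K^2)$ indices of order at least three, again without repetition.

(d) Within each $V_j$, the set $J$ is determined by its pairs and by at most $K^3$ intersections $V_j\cap V_i'$. This gives $e^{O(K^4L)}=e^{o(n)}$ possibilities.

Since $|J|\le\sum_jt(V_j')$, part (b) shows that $\omega\ge\delta$ requires $(\delta-o(1))L$ of the $V_j'$ to be near $\mathcal V$. These events are independent, each with probability at most $e^{-h+o(h)}$. Sum over the at most $2^L$ choices of indices. ∎

**Proof of Lemma 2.** Let $Z(x)=\operatorname{dist}(F(x),E)\le\sqrt2$. The matrix $C$ has $|T(\mathcal W)|$ eigenvalues of size at least $1/n$. Hence $\mathbb EZ^2\ge(|T(\mathcal W)|-m)/n$.

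Given $x$, choose $g\in E^\perp$ of Euclidean norm at most one with $Z(x)=g^TF(x)$. Then $Z(x')\ge g^TF(x')$ for every $x'$. Writing $g_W$ for the blocks of $g$, the convex distance inequality applies with
$$a_i=2L^{-1/2}\sum_{W\ni i}\|g_W\|_2,\qquad\sum_ia_i^2\le8DK/L=L^{-1+o(1)}.$$
Thus $Z$ is within $L^{-0.22}$ of its median, except with probability at most $e^{-\sqrt L}$. Since $Z$ is bounded, on this event $Z^2=\mathbb EZ^2+O(L^{-0.22})$. ∎

**Proof of Lemma 3.** The variable $\|f\|^2$ has conditional mean 1 and variance $2\sum_kd_k^2/n^2\le2/Q$. The constant coefficient has variance $1/Q$. Together with Lemma 1 and a union bound over the $n$ table entries, this gives $\pi(\Theta)\to1$.

A fixed linear combination of the $f_{\theta_i}(x)$ is a sum of $rL$ terms bounded by $L^{-1/2+o(1)}$. Joining terms whose neighborhoods meet gives a dependency graph of degree at most $rKD=L^{o(1)}$. For $m\ge3$, the $m$th cumulant is therefore at most $L^{1-m/2+o(1)}$ in absolute value.

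The means tend to zero, and the second moments are bounded and equal to those of the $f_{\theta_i}(\xi)$. This gives the fourth moment bound. Along any subsequence on which the covariance matrices converge, both vectors have the same Gaussian limit. Uniformity follows by compactness. ∎

**Proof of Lemma 4.** We first replace the sequences by Gaussian vectors, using a swapping argument of the kind in ref. 11. We then split alternatives by their intersection with the true support, as in ref. 12.

*Step 1: replacement.* Fix $\theta\in\Theta$ and $A\subseteq\Theta$ with $\pi(A)>0$. Put
$$\Phi=\log\int_A\prod_{a=1}^N\exp\Big(-\frac{(f_\theta(x_a)+\sigma z_a-f_{\theta'}(x_a))^2}{2\sigma^2}\Big)\pi(d\theta').$$
Allow each $x_a$ to be either a uniform sequence or a Gaussian vector. Including measurement $a$ changes $\Phi$ by
$$\zeta=\log\Big\langle\exp\Big(-\frac{(f_\theta(x_a)+\sigma z_a-f_{\theta'}(x_a))^2}{2\sigma^2}\Big)\Big\rangle,$$
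where $\langle\cdot\rangle$ is a probability measure on $A$ determined by the other measurements. We have $\zeta\le0$. Jensen's inequality and the fourth moment bound give $\mathbb E\zeta^2=O(1)$. By the Efron–Stein inequality, $\operatorname{Var}\Phi=O(N)$.

For a fixed integer $r$, write $e^{r\zeta}$ as an average over $r$ independent copies of $\theta'$. Lemma 3 shows that replacing $x_a$ by a Gaussian vector changes $\mathbb Ee^{r\zeta}$ by $o(1)$, uniformly.

The function $\max(\log t,-b)$ is uniformly approximable by polynomials on $[0,1]$. Truncating $\zeta$ at $-b$ changes its mean by $O(1/b)$. Hence each replacement changes $\mathbb E\zeta$ by $o(1)$, and all replacements together change $\mathbb E\Phi$ by $o(N)$.

Finally,
$$\log Z(A)=\Phi+\frac N2\log\frac s{\sigma^2}+\frac{y^Ty}{2s}.$$
The last term is $N/2+o_P(N)$ in both models. The bounds on $\Phi$ are uniform in $\theta$ and $A$, so it suffices to prove Eqs. S2 and S3 in the Gaussian model.

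*Step 2: a first moment bound.* Condition on a regular $\mathcal V$ and write $T=T(\mathcal V)$. Now $y=\Xi\beta+\sigma z$, where $\Xi$ has independent standard Gaussian columns $\Xi_k$.

Fix a possible intersection $J$. Condition on the columns outside $T\setminus J$ and on the coefficients inside $T\setminus J$. Then $y$ has a centered Gaussian density $p_J$, with covariance
$$\Sigma_J=\sum_{k\in J}\frac{d_k}n\Xi_k\Xi_k^T+\tau_JI,\qquad\tau_J=\sigma^2+\sum_{k\in T\setminus J}\beta_k^2.$$
If $T\cap T(\mathcal V')=J$, this conditioning also fixes the density $p(\cdot\mid\mathcal V')$. Therefore $\mathbb E[p(y\mid\mathcal V')/p_J(y)]=1$.

Put $\delta=|J|/n$. Markov's inequality and Lemma 1(d) give, simultaneously for all $J$,
$$\log Z(\theta'\in\Theta:T\cap T(\mathcal V')=J)\le-\delta H+\log\frac{p_J(y)}{p_0(y)}+o_P(n).\tag{S7}$$

*Step 3: the likelihood ratio.* We have
$$2\log\frac{p_J(y)}{p_0(y)}=-\log\det(\Sigma_J/s)-y^T\Sigma_J^{-1}y+y^Ty/s.$$
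For fixed $\eta>0$, each of the following holds with probability $1-e^{-\Omega(n)}$, uniformly in $J$.

- $y^T\Sigma_J^{-1}y\ge N-\eta n$, because this form has law $\chi^2_N$.
- $\tau_J\ge s-\delta-\eta$, because $d_k\ge1$ and $|T|\sim n$.
- $\log\det((s-\delta)I+\Xi_J\Xi_J^T/n)$ is within $\eta n$ of its mean, because its squared gradient in $\Xi_J$ is at most $N/(n\sigma^2)$.

There are only $e^{o(n)}$ sets $J$, so all these statements hold together w.h.p. Use $d_k\ge1$ and Eq. S1, which is uniform in $\delta$ by a subsequence argument. Letting $\eta\to0$ gives $\log(p_J/p_0)\le n\Psi(\delta)+o_P(n)$ uniformly in $J$, where
$$\Psi(\delta)=\sup_{v>0}\frac12\Big[\alpha-\alpha\log\frac vs-\frac{\alpha(s-\delta)}v-\delta\log\Big(1+\frac\alpha v\Big)\Big].$$
This is a supremum of affine functions of $\delta$, so it is convex. Since $\Psi(0)=0$ and $\Psi(1)=\Gamma_\sigma(\alpha)$, we obtain $\Psi(\delta)\le\delta\Gamma_\sigma(\alpha)$. Summing the bounds in Eq. S7 over $J$ proves Eq. S2.

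For $J=T$, replacing each $d_k$ by 1 removes from $\Sigma_T$ a positive semidefinite matrix of expected trace $N(n-|T|)/n=o(n)$. This changes the log determinant by $o_P(n)$. Hence
$$\log\big(p(y\mid\mathcal V)/p_0(y)\big)=n\Gamma_\sigma(\alpha)+o_P(n).$$
Multiply by $\pi(\mathcal V)=e^{-H}$. Restricting the tables to $\Theta$ multiplies the result by a posterior probability whose mean is $\pi(\Theta)\to1$. This proves Eq. S3. ∎

**Proof of Lemma 5.** Here $N=o(n)$, $N/L\to\infty$, and
$$N^2/(s^2L^2Q)\sim4(1-\varepsilon)^2h.\tag{S8}$$
Fix $j$. Let $A_i$ be the $N\times N$ matrix indicating which pairs of sequences agree on $V_i$. Put
$$\bar A=(1-1/Q)I+\mathbf 1\mathbf 1^T/Q,\qquad\Delta=A_j-\bar A,\qquad\Sigma_0=\sigma^2I+\frac1L\Big(\bar A+\sum_{i\ne j}A_i\Big).$$
The true covariance of $y$ is $\Sigma_0+\Delta/L$.

Consider the reference model with covariance $\Sigma_0$. In that model the data are independent of $V_j$, so any output contains $V_j$ with probability at most $Le^{-h}$. We will show that the log likelihood ratio $\Lambda$ against this model is at most $(1-\varepsilon)h$ w.h.p. The true success probability is then at most $o(1)+Le^{-\varepsilon h}=o(1)$, uniformly in $j$.

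*Step 1: an inverse covariance bound.* Condition on a regular $\mathcal V$. Let $F$, $C$ and $\Sigma'$ be the features, second moment matrix and Gram matrix of the neighborhoods disjoint from $V_j$. At most $KD$ neighborhoods are omitted, so this list has $n-o(n)$ indices.

By Lemma 2, w.h.p. every $F(x_a)$ has squared distance at least $1-o(1)$ from the span of all the others. On this event, $G=(\Sigma'+\sigma^2I)^{-1}$ exists and
$$1/G_{aa}=\min_{v:v_a=1}v^T(\Sigma'+\sigma^2I)v\ge s-o(1).$$

For $a\ne b$, let $P$ project onto the orthogonal complement of the other $N-2$ feature vectors. The corresponding $2\times2$ block of $\Sigma'^{-1}$ is the inverse Gram matrix of $PF(x_a)$ and $PF(x_b)$. On the same event this Gram matrix has determinant $1-o(1)$, so
$$|(\Sigma'^{-1})_{ab}|\le2|F(x_a)^TPF(x_b)|.$$
Distinct neighborhoods share at most two positions, so
$$\mathbb E\big(F(x_a)^TPF(x_b)\big)^2\le\operatorname{tr}C^2\le n^{-2}\sum_{i,i'}q^{|V_i\cap V_{i'}|}\le\frac1n+\frac{q^2}{Q^2}.$$
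Multiplying the right side by $N^2$ gives $O(H)+o(L^2)=o(L^2)$. The off-diagonal part of $\Sigma'^{-1}$ thus has Frobenius norm $o_P(L)$, and its diagonal is bounded. Hence $\|G\|_{\rm op}=o_P(L)$.

*Step 2: the size of the perturbation.* Let $B=\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}/L$. Cauchy–Schwarz gives $A_i\succeq\mathbf 1\mathbf 1^T/Q$, so $\Sigma_0\succeq\mathbf 1\mathbf 1^T/Q$. Also $\Sigma_0^{-1}\preceq G$ and $\Delta\succeq-\bar A$. Therefore
$$B\succeq-\frac{\|G\|_{\rm op}+1}L\,I=-o_P(1)I.\tag{S9}$$

The eigenvalues $\lambda_a$ of $G^{-1}$ satisfy $\sum\lambda_a\le sN$ and $\sum1/\lambda_a\le(1+o(1))N/s$. Thus $\sum(\lambda_a-s)^2/(s\lambda_a)=o(N)$, and Cauchy–Schwarz gives $\sum(1-s/\lambda_a)_+=o(N)$.

Form $G_+$ by raising every eigenvalue of $G$ below $1/s$ to $1/s$. Then $\operatorname{tr}G_+\sim N/s$, and
$$L^2\|B\|_F^2\le X:=\operatorname{tr}(G_+\Delta G_+\Delta).$$

The matrix $G_+$ depends only on letters outside $V_j$, so it is independent of $\Delta$. The matrix $\Delta$ has zero diagonal. Its entries above the diagonal are centered and pairwise independent, with variance $(1-1/Q)/Q$. Consequently,
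$$\mathbb E[X\mid G_+]\le\frac{(\operatorname{tr}G_+)^2+\|G_+\|_{\rm op}\operatorname{tr}G_+}Q=(1+o_P(1))\frac{N^2}{s^2Q}.$$
On the other hand, $X\ge\|\Delta\|_F^2/s^2=(1+o_P(1))N^2/(s^2Q)$, by Chebyshev's inequality. Since $X\ge0$, these two bounds force $X=(1+o_P(1))N^2/(s^2Q)$. By Eq. S8,
$$\|B\|_F^2\le(4+o_P(1))(1-\varepsilon)^2h.$$

*Step 3: the likelihood ratio.* Let $b_a$ be the eigenvalues of $B$. Conditionally on the sequences, $\Lambda$ has the law of
$$\frac12\sum_a\big(b_a\gamma_a^2-\log(1+b_a)\big),$$
with independent standard normal $\gamma_a$. By Eq. S9, its mean is at most $(1+o_P(1))\|B\|_F^2/4$. Its variance is $\|B\|_F^2/2$. Hence $\Lambda\le(1-\varepsilon)^2h+o_P(h)$, as required. ∎

**Proof of Lemma 6.** Note that $\nu=o(L)$, $H=o(N^*)$ and $\mu=4\kappa^2s^2Lh$.

*Step 1: the residuals.* For $\theta\in\Theta$ and $k$ of order at most one, $y_a\phi_k(x_a)$ has bounded variance. The median-of-means bound shows that w.h.p. every estimated coefficient has squared error
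$$O(\log L/N^*)=o(1/(KL)).$$
The additive part of $f$ has expected squared norm $O(K/Q)$. Thus $\|g\|=o_P(1)$. Since $g$ is additive and $q$ is fixed, $\mathbb E_xg^4=O(\|g\|^4)$.

Overwriting any $K$ letters changes both $f$ and $g$ by at most $L^{-1/2+o(1)}$. By Lemma 3, w.h.p. the residual of a fresh measurement satisfies, uniformly in $W$ and $c$,
$$\mathbb E[r^2\mid x_W=c]=s+o(1),\qquad\mathbb E[r^4\mid x_W=c]=O(1).\tag{S10}$$
These expectations hold $f$ and $g$ fixed.

Put $u_W(c)=\mathbb E[r\mid x_W=c]$. Up to an error of norm $o(L^{-1/2})$, this equals
$$u_W^\circ=\sum_{U(k)\subseteq W,\ |U(k)|\ge2}\beta_k\phi_k.$$
Given only a regular $\mathcal V$, these coefficients are independent Gaussians of variance at most $2/n$. Each value $u_W^\circ(c)$ has variance $(t(W)+O(K^2))/n=O(1/L)$.

Both $\|u_W^\circ\|$ and $\|(|u_W^\circ|-\frac12\nu^{-1/2})_+\|$ are $\sqrt{2/n}$-Lipschitz in the standardized coefficients. The second has root mean square $o(L^{-1/2})$, because $\nu=o(L)$. There are $e^{h+o(h)}$ sets $W$. By Gaussian concentration, w.h.p. all these norms are within $O(\sqrt{h/n})=o(L^{-1/2})$ of their root mean squares.

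Call $c$ *heavy* if $|u_W(c)|>\nu^{-1/2}$. For such $c$, we have $|u_W(c)|\le2(|u_W(c)|-\frac12\nu^{-1/2})$. Hence, uniformly in $W$,
$$\nu^2\sum_cu_W(c)^2=\Big(\frac{t(W)}Q+o(1)\Big)\mu,\qquad\nu^2\sum_{c\text{ heavy}}u_W(c)^2=o(\mu).\tag{S11}$$

*Step 2: the statistic.* Condition on $f$ and $g$ satisfying Eqs. S10 and S11. For fixed $W$, Poisson sampling makes the $Y_{W,c}$ independent. Writing $u=u_W(c)$ and $m_2=\mathbb E[r^2\mid x_W=c]$, we have
$$\mathbb EY_{W,c}=\nu^2u^2,\qquad\operatorname{Var}Y_{W,c}=2\nu^2m_2^2+4\nu^3u^2m_2.$$
Clipping does not increase variance, so $\operatorname{Var}Y_W\le(2+o(1))s^2L\mu$.

For heavy $c$, clipping changes the mean by at most
$$\mathbb EY_{W,c}+\frac{\operatorname{Var}Y_{W,c}}{\eta L}=O(\nu^2u^2).$$
These changes sum to $o(\mu)$ by Eq. S11.

For the other $c$, expand $\mathbb EY_{W,c}^4$ according to which of its eight sample indices coincide. Each partition has at least two blocks, all of size at most four. A block of size $b$ contributes $\nu\,\mathbb E[r^b\mid x_W=c]$. This is $O(\nu^{b/2})$ if $\nu\ge1$, and $O(\nu)$ otherwise. Thus $\mathbb EY_{W,c}^4=O(\nu^2+\nu^4)$. Clipping these terms changes the total mean by
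$$O\big(Q(\nu^2+\nu^4)/L^3\big)=o(\mu).$$

It follows that $\mathbb EY_W=(t(W)/Q+o(1))\mu$. The centered summands are bounded by $2\eta L$. For $0<b\le1$ and large $L$, Bernstein's inequality gives
$$\Pr(|Y_W-\mathbb EY_W|\ge b\mu)\le2\exp\Big(-\frac{b^2\kappa^2h}{1+\eta}\Big).$$

*Step 3: the union bound.* A true neighborhood has $t(W)/Q=1$. Any other near set has $t(W)/Q\le1/2+o(1)$. Each of these $e^{o(h)}$ sets is misclassified with probability $e^{-\Omega(h)}$.

The remaining $e^{h+o(h)}$ sets have $t(W)/Q=o(1)$. For them we take $b=1-2\eta$. By the choice of $\eta$, their total error probability also tends to zero. ∎

### S1.3 The learning curve

**Theorem 2.** *Consider Random neighborhoods with $q$ fixed, $2\le K\le L^{o(1)}$ and $\sigma=0$. Suppose that $H/S\to\rho<\infty$ and $N/S\to\alpha\in(0,\infty)$. Then $R^2\to0$ if $\alpha<\alpha_0(\rho)$, and $R^2\to\min(\alpha,1)$ if $\alpha>\alpha_0(\rho)$. If $\mathcal V$ is known, then $R^2\to\min(\alpha,1)$ for every $\alpha$.*

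*Proof.* Suppose first that $\mathcal V$ is known. Gaussian conditioning gives $R^2=\mathbb E\operatorname{tr}(PC)$, where $P$ projects onto the span of the sampled features. This span lies in the range of $C$.

For regular $\mathcal V$, the nonzero eigenvalues of $C$ are at least $1/n$, and their total excess over $1/n$ is $1-|T(\mathcal V)|/n=o(1)$. Hence $\operatorname{tr}(PC)=\operatorname{rank}(P)/n+o(1)$. By Lemma 2, this tends to $\min(\alpha,1)$ in probability. This value also bounds the accuracy when $\mathcal V$ is unknown.

Next let $\alpha<\alpha_0(\rho)$, and draw $f'$ from the posterior. Then
$$R^2=\mathbb E\langle f,f'\rangle\le\Big(\mathbb E\sum_{k\in J}\beta_k^2\Big)^{1/2}.$$
Write $\beta_k=\sqrt{d_k/n}\,\gamma_k$, with $\gamma_k$ standard normal. For every $b>0$,
$$\mathbb E\sum_{k\in J}\beta_k^2\le b\,\mathbb E\omega+\mathbb E\big[\gamma^2\mathbf 1(\gamma^2>b)\big]+\mathbb E\Big[1-\frac{|T(\mathcal V)|}n\Big].$$
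Case 4 above showed that $\omega\to0$ in probability. Letting $L\to\infty$ and then $b\to\infty$ gives $R^2\to0$.

Finally, let $\alpha_0(\rho)<\alpha'<\alpha$. We use an entropy argument related to the area theorem in ref. 5. By Theorem 1, the first $\lceil\alpha'n\rceil$ measurements yield a list missing $o(L)$ neighborhoods in expectation. Describe each $V_j$ by its place in the list, or in full if it is absent. This bounds the conditional entropy of $\mathcal V$ by
$$L\log(L+1)+o(Lh)=o(n).$$

By the chain rule for mutual information, some $a\in[\alpha'n,N)$ satisfies
$$I(\mathcal V;y_{a+1}\mid x_1,y_1,\dots,x_a,y_a,x_{a+1})=o(1).$$
By Pinsker's inequality, the predictive laws of $y_{a+1}$ with and without $\mathcal V$ have expected total variation distance $o(1)$. The marginal law of $y_{a+1}$ is standard normal, so truncation shows that the two predictive means differ by $o(1)$ in mean square.

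The accuracy from $a$ measurements is therefore within $o(1)$ of its value for known $\mathcal V$. Thus $R^2\ge\min(\alpha',1)-o(1)$. Let $\alpha'\uparrow\alpha$. ∎

### S1.4 Extension to contact graphs

**Theorem 3.** *Let $q$ be fixed, $2\le K\le L^{o(1)}$ and $L(K-1)$ even. Let $V_j$ be the closed neighborhood of $j$ in a uniformly random $(K-1)$-regular graph on $[L]$ with no cycles of length three or four. Let $H$ be the logarithm of the number of such graphs. If $H/S\to\rho\in(0,\infty)$, the conclusions of Theorems 1 and 2 hold with this $H$.*

*Proof.* Put $d=K-1$. For $(d-1)^7=o(L)$, the number of these graphs is [13]
$$\frac{(Ld)!}{(Ld/2)!\,2^{Ld/2}(d!)^L}\,e^{-O(d^4)}.$$
Thus $K\to\infty$ and $H\sim\frac12LK\log L\sim Lh/2$.

For $0<\rho<\infty$, the preceding proofs use the prior only through its uniformity on $e^H$ schemes, the relation $H=\Theta(Lh)$, and Lemma 1. It remains to verify regularity and the probability bound in Lemma 1(d).

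Every position lies in $K$ neighborhoods. An adjacent pair lies in two, and a nonadjacent pair in at most one. Every triple contains a nonadjacent pair, so it lies in at most one neighborhood. This gives $|T(\mathcal V)|\ge n-O(LK^2)$, and every scheme is regular.

If $\omega\ge\delta$, Lemma 1(b) shows that at least $(\delta-o(1))L$ of the $V_j'$ are near $\mathcal V$. For each of them, record the nearby $V_i$ and the intersection $V_j'\cap V_i$. There are at most $((L+1)2^K)^L=e^{o(H)}$ records.

Each record determines at least $(\delta-o(1))LK/2$ edges of the second graph. At most $m=(1-\delta+o(1))LK/2$ edges remain. They can be chosen in at most
$$(eL^2/m)^m\le e^{m\log L+L}=e^{(1-\delta)H+o(H)}$$
ways. Dividing by $e^H$ gives the required bound $e^{-\delta H+o(H)}$. ∎
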